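# The GPU-Efficient L-BFGS-B Method Can Jam on Box-Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Box-constrained least squares is a standard problem in classical machine learning. Laue, Blacher, and Giesen solve it on the GPU with a variant of L-BFGS-B that has no Cauchy point, and they state that this variant converges for every objective that is bounded below and has a Lipschitz gradient. Here, we show that it can fail already for least squares. For every memory size $m\ge3$, we construct a rank-deficient problem with eight variables in a compact box, and an open set of starting points, on which the method never stops and stays a fixed amount above the optimum. The result holds in exact arithmetic, for all sufficiently small tolerances, and for standard backtracking with Armijo constant at most $1/2$. The cause is an exponentially growing oscillation of the search direction in the null space of the data matrix.

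## Introduction

L-BFGS-B (Byrd et al. 1995) is a standard solver for smooth problems with bounds on the variables. Each of its iterations starts with a Cauchy point computation, which Laue, Blacher, and Giesen (2022) identified as the bottleneck on GPUs. Their variant, which we call the LBG method, omits this step. It relies on three safeguards instead: an $\varepsilon$-active set, a curvature test for each stored pair, and a descent test for the projected direction. It is the inner solver of their GPU extension of the GENO framework.

Their Theorem 1 asserts convergence to a stationary point, and their Corollary 2 asserts convergence to a minimizer for convex objectives. The proof takes the eigenvalues of the Hessian approximations to be bounded away from zero, citing Mokhtari and Ribeiro (2015). That reference assumes strong convexity. One might hope to close this gap at least for convex quadratics, in particular for underdetermined least squares, which is among the benchmarks of the LBG paper.

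We show that the gap cannot be closed. In our example, one variable rests at its bound while the quasi-Newton direction keeps pointing out of the box. The method deletes this entry of the direction, and the remaining steps settle into a pattern of period two. Along this pattern, the two-loop recursion amplifies the null space component of the stored steps. No curvature test sees this component. Two variables then take turns hitting their bounds. The steps do not become short, but the progress per step decays exponentially.

**Contributions.** For every memory size $m\ge3$, sufficiently small $\varepsilon$, and the line search specified below, we prove the following.

1. The LBG method jams on a box-constrained least squares problem with a $4\times8$ matrix, from an open set of starting points. Neither the problem nor this set depends on $\varepsilon$.
2. In these runs every pair passes the curvature test and the line search always accepts its first trial step.
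3. Even for strongly convex least squares, the number of iterations cannot be bounded in terms of the dimension, $m$, $\varepsilon$, the Lipschitz constant, the diameter of the box, and the initial gap.

## State of the Art

L-BFGS converges on smooth, strongly convex, unconstrained problems (Liu and Nocedal 1989). Cautious updating extends convergence of BFGS and L-BFGS to nonconvex problems (Li and Fukushima 2001; Mannel 2024).

Counterexamples for BFGS and L-BFGS are known for nonconvex functions (Dai 2002, 2013; Mascarenhas 2004), most recently for all Wolfe constants and all memory sizes (Diao 2026). They are also known for nonsmooth convex functions (Asl and Overton 2021; Xie 2026). The DFP method can fail on strongly convex, non-quadratic functions (Liu et al. 2026). The idea of a periodic pattern with geometrically decaying progress goes back to Powell (1984) and Dai (2002), and we use it too. However, a quadratic objective cannot be fitted to a prescribed trajectory, so we have to find an instability in the recursion itself.

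Jamming at constraints is classical (Wolfe 1972). The usual remedy is an $\varepsilon$-active set (Zoutendijk 1960; Bertsekas 1982), which works when the search directions stay bounded. The projection step of the LBG method follows Morales and Nocedal (2011). We know of no published example in which an L-BFGS method with the three safeguards above fails on a convex quadratic.

## Algorithm

**Notation.** Upper indices number the elements of a sequence, except on constants, where they are powers. The restriction of $x$ to an index set $S$ is $x[S]$. Tuples are read as column vectors unless they are rows of a matrix.

The LBG method minimizes $f$ subject to $l\le x\le u$. Iteration $k$ consists of the following steps, which combine Algorithms 1–3 of the LBG paper.

1. Index $i$ is *fixed* if $x^k_i\le l_i+\varepsilon$ and $\nabla f(x^k)_i\ge0$, or if $x^k_i\ge u_i-\varepsilon$ and $\nabla f(x^k)_i\le0$. Let $S=S^k$ contain the other indices. Stop if $\|\nabla f(x^k)[S]\|<\varepsilon$.
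2. Of the last $\min\{k,m\}$ pairs $s^j=x^{j+1}-x^j$, $y^j=\nabla f(x^{j+1})-\nabla f(x^j)$, use those with $\rho^j=\langle s^j[S],y^j[S]\rangle>\varepsilon\|y^j\|^2$. Start with $q=\nabla f(x^k)[S]$.
   - From newest to oldest, set $\alpha^j=\langle s^j[S],q\rangle/\rho^j$ and $q\leftarrow q-\alpha^jy^j[S]$.
   - If pair $k-1$ is used, multiply $q$ by $\rho^{k-1}/\|y^{k-1}\|^2$.
   - From oldest to newest, set $q\leftarrow q+(\alpha^j-\langle y^j[S],q\rangle/\rho^j)s^j[S]$.

   Let $d=-q$ on $S$ and $d=0$ elsewhere.
3. Let $x^k+p$ be the projection of $x^k+d$ onto the box. Keep $p$ if $\langle p,\nabla f(x^k)\rangle\le-\varepsilon\|p\|^2$ and $\|p\|^2\ge\varepsilon$. Otherwise, obtain $p$ from $d$ by zeroing every entry that points toward a bound at distance at most $\varepsilon$.
4. Obtain $x^{k+1}$ by Armijo backtracking along $p$.

The LBG paper does not fix the details of the line search. We make the standard choice: the first trial step size is the largest feasible one in $(0,1]$, and the Armijo constant is at most $1/2$.

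**Theorem 1.** *For every $m\ge3$ there are a linear least squares objective $f$ with a $4\times8$ matrix, a compact box, a nonempty open subset $\mathcal X$ of the box, and $\varepsilon_0,\Delta>0$ with the following property. For all $x^0\in\mathcal X$ and $0<\varepsilon<\varepsilon_0$, the method above does not stop, and for all $k$*
$$f(x^k)-\min_{l\le x\le u}f(x)\ge\Delta,\qquad \|\nabla f(x^k)[S^k]\|\ge\Delta .$$
*Every stored pair passes the curvature test, and every first trial step is accepted.*

The next two sections and the appendix contain the proof.

## Search Directions

### The Least Squares Problem

The problem has small parameters $\eta,\mu,\iota,R,\kappa,\omega>0$ and $\chi\ge0$. Put $G=4m$, $F=\{1,\dots,6\}$, $b=(1,1)$, and
$$A=\begin{pmatrix}1&0\\0&1/\eta\end{pmatrix},\qquad J=\begin{pmatrix}1&G\\0&1\end{pmatrix},\qquad E=JJ^\top=\begin{pmatrix}1+G^2&G\\G&1\end{pmatrix}.$$
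Let $U\in\mathbb R^{6\times2}$ have rows
$$U_3=U_5=\iota\big(1,-\tfrac1{2G}\big),\qquad U_4=U_6=\iota\big(-1,\tfrac2G\big).$$
Its first two rows form the upper triangular Cholesky factor of $I-\sum_{i\ge3}U_i^\top U_i$. Thus $U^\top U=I$, $U_1=(1,0)+O(\iota^2)$, and $U_2=(0,1+O(\iota^2))$. With $e_2$ the second unit vector of $\mathbb R^6$, define
$$Q=\sqrt\mu\,JU^\top,\qquad Q^+=UJ^{-1}/\sqrt\mu,\qquad z=e_2-UU_2^\top .$$
Then $QQ^\top=\mu E$ and $QQ^+=I$, and $z$ is the orthogonal projection of $e_2$ onto $\ker Q$. Its entries satisfy $0<z_2=O(\iota^2)$ and $z_3=z_5>0>z_4=z_6$, where $z_3$ and $z_4$ are of exact order $\iota$.

Let $t=Qx[F]+\omega x_8(\chi,1)\in\mathbb R^2$. The objective is
$$f(x)=\frac\omega2\Big[(t_1+x_7-1)^2+\frac{(t_2+x_7)^2}{\eta}+(x_7+1-\kappa)^2+(\omega x_8+\omega^{-4})^2\Big],$$
and the box is
$$x_1,x_5,x_6\in[-1,R],\qquad x_2,x_3,x_4\in[0,R],\qquad x_7\in[0,1],\qquad x_8\in[0,1/\omega].$$
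The vector $\nabla f[F]$ always lies in the range of $Q^\top$. For $x_7=0$ and $g=At-(1,0)$ we have
$$\nabla f[F]=\omega Q^\top g,\quad \nabla f_7=\omega(1+\langle b,g\rangle-\kappa),\quad \nabla f_8=\omega^{-2}+\omega^2(\chi g_1+g_2+\omega x_8).\tag{1}$$

### The Two-Loop Recursion

In our runs, all iterations $k\ge1$ will have $x_7=x_8=0$ and $S=\{1,\dots,7\}$, and the steps will have the form
$$s^k[F]=\ell^k(Q^+v^k+\xi^kz),\qquad \ell^k>0.\tag{2}$$
For odd $k$ we normalize $v^k=(1,\eta\theta^k)$ and call it *soft*. For even $k$ we normalize $v^k=(\psi^k,1)$ and call it *stiff*.

On a quadratic, the product form of the BFGS update (Nocedal 1980) turns the two loops into two sweeps of line minimizations. To *relax* $r\in\mathbb R^2$ along $v$ means to replace it by $r+aAv$, with *increment* $a=-\langle r,v\rangle/\langle v,Av\rangle$. Explicitly,
$$\begin{aligned}
v=(1,\eta\theta):&\quad a=-\frac{r_1+\eta\theta r_2}{1+\eta\theta^2},& r&\leftarrow\frac{r_2-\theta r_1}{1+\eta\theta^2}\,(-\eta\theta,1),\\
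v=(\psi,1):&\quad a=-\frac{\eta(\psi r_1+r_2)}{1+\eta\psi^2},& r&\leftarrow\frac{r_1-\eta\psi r_2}{1+\eta\psi^2}\,(1,-\psi).
\end{aligned}\tag{3}$$
By (1), the scaling factor between the loops is $\Gamma/\omega$, where for $v=v^{k-1}$
$$\Gamma=\frac{\langle v,Av\rangle}{\mu\langle Av,EAv\rangle+\langle b,Av\rangle^2+\omega^2\langle(\chi,1),Av\rangle^2}.$$
For pairs of the form (2), the direction is obtained as follows.

- *Forward sweep.* Relax $r=g^k$ along $v^{k-1},v^{k-2},\dots$, with increments $a_1,a_2,\dots$. Call the result $\hat r$, and put $\beta=\Gamma(1+\langle b,\hat r\rangle-\kappa)$.
- *Backward sweep.* Relax $r=\hat r-A(\beta b+\mu\Gamma E\hat r)$ along the same vectors in reverse order, with increment $a_j'$ for $v^{k-j}$. Call the result $\check r$.

Then
$$d[F]=\sum_j(a_j+a_j')(Q^+v^{k-j}+\xi^{k-j}z)-\Gamma Q^\top\hat r,\qquad d_7=-\beta,\tag{4}$$
$$Qd[F]=\beta b+A^{-1}(\check r-g^k).\tag{5}$$

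To see this, note that the first loop maintains $q=\omega(Q^\top r,\,1+\langle b,r\rangle-\kappa)$. Let $r^{(j)}$ be the value of $r$ after $j$ forward relaxations, so that $r^{(j)}\perp v^{k-j}$. Write $d=-q$ during the second loop. By induction, the backward sweep arrives at pair $k-j$ with $r=r^{(j)}+A(Qd[F]+d_7b)$. Hence this pair enters $d$ with coefficient $a_j+a_j'$, which gives (4). The same identity for $j=0$ is (5).

Pair $0$ is special, because $x_8$ moves in iteration $0$. It will have the form
$$s^0[S]=-\ell^0(Q^+v^0+\xi^0z,\ \bar s),\qquad y^0[S]=-\omega\varphi\,(Q^\top A\bar v,\ \bar y).\tag{6}$$
If $\bar s=0$ and $\bar y=\langle b,A\bar v\rangle$, the first loop adds $aA\bar v$ to $r$, where $a=-\langle r,v^0\rangle/\langle v^0,A\bar v\rangle$. The coefficient of the pair in (4) is then
$$\frac{\ell^0}{\varphi}\,a-\frac{\langle A\bar v,\,Qd[F]+d_7b\rangle}{\langle v^0,A\bar v\rangle},\tag{7}$$
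with $d$ taken at the start of the second loop. For $\bar v=v^0$ and $\ell^0/\varphi=0$ the sweeps therefore change in only one way: we drop the forward increment $a$ of this pair from (4), and we subtract $aAv^0$ from $r$ after its backward relaxation.

Since $Qz=0$, the numbers $\xi^j$ enter no scalar product. For $k\ge2$ define $D^k$ and $v^k$ by $Qd[F]=D^kv^k$. Let $c_j$ be the coefficients in (4) divided by $D^k$, and let $\pi^k=\Gamma\hat r/D^k$. A step along $d[F]$ again has the form (2), with
$$\xi^k=\sum_jc_j\xi^{k-j},\qquad\text{while}\qquad v^k+\mu E\pi^k=\sum_jc_jv^{k-j}.\tag{8}$$
So the null space component obeys a linear recurrence whose coefficients do not depend on it.

### A Model with Frozen Gradient

The *model* is the recursion above for $k\ge2$ with the data
$$g^k=(-1,0),\quad v^0=\bar v=(0,1),\quad v^1=(1,0),\quad \bar y=1/\eta,\quad \kappa=\chi=\omega=\bar s=\ell^0/\varphi=0.\tag{9}$$
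It depends only on $m,\eta,\mu$, and it is also defined for $\mu=0$.

**Lemma 2.** *For small $\eta>0$, and then small $\mu\ge0$, the directions of the model converge to a linearly attracting orbit $(1,\eta\theta),(\psi,1)$ of period two. The convergence is exponential, uniformly in $\mu$. The orbit is analytic in $\mu$. For $\mu=0$ it is analytic in $\eta$, with $\theta=1+O(\eta)$ and $\psi=5+O(\eta)$. For all $k\ge2$ of the appropriate parity, and on the orbit,*
$$\tfrac12<\theta^k<\tfrac32,\qquad 1<\psi^k<6,\qquad D^k>\tfrac15,\qquad d_7<-\eta/2.\tag{10}$$

*Proof.* Let $\mu=0$ and use (3).

For odd $k\ge3$, the first three relaxations are stiff, soft, stiff, and after them $r=O(\eta)$. So $\hat r=O(\eta)$ and $\beta=\eta+O(\eta^2)$. The backward sweep starts with $r=(O(\eta),O(1))$ and preserves this form. It ends with a stiff vector, so $\check r=O(\eta)$. By (5), $Qd[F]=(1+O(\eta),\,\eta+O(\eta^2))$.

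For even $k$, we have $r=O(\eta)$ after two relaxations, and $\beta=(1+\theta^{k-1})^{-2}+O(\eta)$. The backward sweep starts with $r=(O(1),O(1/\eta))$ and preserves this form. It ends with a stiff and then a soft vector, so $\check r=(O(\eta),O(1))$. By (5), $Qd[F]=(1+\beta,\beta)+O(\eta)$.

The correction for pair $0$ changes $r$ by $(0,O(1))$ and affects neither argument. Hence
$$\theta^k=1+O(\eta),\qquad \psi^k=1+(1+\theta^{k-1})^2+O(\eta),$$
and these rational functions are regular at $\eta=0$.

Consider the map that advances the last $m$ of these numbers by an odd and an even iteration. At $\eta=0$ it appends the values $1$ and $5$ regardless of its input, so its derivative is nilpotent. The model produces $\psi^2=2$, $\theta^3=1$, $\psi^4=5,\dots$ and reaches the fixed point after finitely many steps. By the implicit function theorem and continuity, an attracting fixed point persists and attracts the model, first for small $\eta$ and then for small $\mu$. The bounds (10) follow from the expansions. ∎

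The next lemma is the source of the failure. Put $w^*=(1,0)$ for even $m$ and $w^*=(G,-1-G^2)$ for odd $m$.

**Lemma 3.** *Let $\eta>0$, and then $\mu>0$, be small. Let $M$ be the matrix that advances the last $m$ values of $\xi$ by two iterations along the periodic orbit. Then $M$ has a simple eigenvalue $\Lambda>1$ that exceeds the modulus of every other eigenvalue. It has an eigenvector $\Xi^*$ for $\Lambda$ whose soft entries are positive and whose stiff entries are negative. If $(\xi^1,\xi^0)=w^*$ in the model, then $\Lambda^{-i}(\xi^{2i},\dots,\xi^{2i-m+1})$ converges to a positive multiple of $\Xi^*$.*

The proof is in the appendix. We fix such $\eta$ and $\mu$, with $\eta<1/(10G)$.

**Lemma 4.** *There are $\delta_0,c>0$, $\Lambda_0>1$, and $k_0>2$ with the following property. Suppose that all data differ from (9) by at most $\delta_0$, where $g^k$ may vary with $k$. Suppose also that $\|(\xi^1,\xi^0)/\sigma-w^*\|\le\delta_0$ for some $\sigma>0$. Then (10) holds, and*
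$$|\xi^k|\le\sigma/c\quad(k<k_0),\qquad (-1)^{k+1}\xi^k\ge c\,\sigma\Lambda_0^k\quad(k\ge k_0).\tag{11}$$

*Proof.* By linearity we can take $\sigma=1$. In an adapted norm, a small ball around the attracting fixed point is mapped into itself under all sufficiently small changes of the data.

Write vectors as $\alpha\Xi^*+\Xi'$, with $\Xi'$ in the complementary invariant subspace of $M$. Choose a norm in which $M$ has norm less than $\Lambda$ on that subspace. For small $\gamma>0$, vectors in the cone $\|\Xi'\|\le\gamma\alpha$ have the signs of $\Xi^*$, and all their entries are comparable to $\alpha$. Every matrix close to $M$ maps this cone into itself and multiplies $\alpha$ by at least $(1+\Lambda)/2$. Choose the ball so small that this applies to all matrices arising in it.

By Lemmas 2 and 3, the model lies in the interior of both the ball and the cone at some even time $k_0>m$. The finitely many earlier iterations depend continuously on the data. ∎

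## Complete Counterexample

We now show that the LBG method follows the model.

*Proof of Theorem 1.*

**Constants.** We have $(Q^+v)_i=\mu^{-1/2}\langle U_i,(v_1-Gv_2,v_2)\rangle$ and $Q^\top(-1,0)=-\sqrt\mu\,U(1,G)$. Fix $\iota$ small. Then there are $0<c_1\le\frac12$ and $C_1\ge1$ such that the following holds for all $v$ satisfying (10) and all $g$ close to $(-1,0)$.

- (a) Entries $3$ and $4$ of $Q^+v$ have modulus at least $10c_1$. Their signs are $(+,-)$ for soft $v$ and $(-,+)$ for stiff $v$.
- (b) $(Q^+v)_2-\frac{z_2}{z_3}(Q^+v)_3=\mu^{-1/2}(v_2+O(\iota^2))>0$.
- (c) All entries of $Q^\top g$ lie in $[-C_1,-c_1]$.

Put $R=c_1^2/(20C_1)$. Choose $\delta\le\delta_0$ so small that (c) holds within distance $\delta$ of $(-1,0)$. By (11) we can also require that $\sigma\le\delta$ implies $\|\xi^kz\|\le5c_1$ for $k<k_0$, and $(Q^+v^2+\xi^2z)_2>0$.

Next we arrange the hypotheses of Lemma 4 with errors less than $\delta$ and with $\sigma<\delta$. The parameter $\omega$ is chosen after all other parameters of the problem, and $\varepsilon$ after $\omega$.

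**Iteration 0.** Let $\varphi$ be close to $\varphi^*=\eta(1+G^2)/G<1$, and put $\bar g=(-1,0)+\varphi A(\chi,1)$. For $\chi=0$ and $\varphi=\varphi^*$,
$$E\bar g=(0,1/G),\qquad (Q^\top\bar g)_2>0,\qquad 1+\langle b,\bar g\rangle>0 .$$
For a small $\tau>0$ and a large $K$, take
$$x^0=\big(0,\ \omega((Q^\top\bar g)_2-\tau),\ K\omega,\ K\omega,\ 0,\ 0,\ 0,\ \varphi/\omega\big).$$
Then $g^0=\bar g+O(\omega)$. By (1), only $x_7$ is fixed, and the projection clips exactly $x_2$ and $x_8$, both to zero. It is accepted, since $\|p\|\ge1$ and a projected gradient step satisfies $\langle p,\nabla f\rangle\le-\|p\|^2$. Along $p$, the linear term of $f$ is negative and of order $\omega^{-3}$, while the quadratic term is $O(\omega)$. So the unit step is taken, and
$$s^0[F]=\omega\big(-Q^\top g^0+(\tau+O(\omega))e_2\big).$$

As $\omega\to0$, the vector $-Qs^0[F]/\omega$ tends to $\mu E\bar g-\tau Qe_2$. The first entry of this limit has nonzero derivative in $\varphi$. For all small $\chi,\tau$ and $\psi^0>0$ we can therefore choose $\varphi$ so that the limit equals $L(\psi^0,1)$, with $L$ close to $\mu/G$. Pair $0$ has the form (6) with $\bar s=0$, $\bar y=\langle b,A\bar v\rangle$, and
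$$\ell^0/\omega\to L,\qquad v^0\to(\psi^0,1),\qquad \bar v\to(\chi,1),\qquad \xi^0\to-\tau/L .$$
We set $\kappa=\psi^0/2$.

**Iteration 1.** Now $g^1=(-1,0)+O(\omega)$, so $S=\{1,\dots,7\}$ by (1) and (c). The scaling factor is $(\ell^0/\varphi)\bar\Gamma/\omega$, where $\bar\Gamma$ has a positive limit as $\omega,\chi,\psi^0\to0$. In the limit $\omega\to0$ the first loop gives
$$a=\frac{\psi^0}{1/\eta+\chi\psi^0},\qquad \hat r=(-1,0)+aA\bar v,\qquad \hat q:=1+\langle b,\hat r\rangle-\kappa\ge\frac{\psi^0}2 .$$
By (7), the rescaled direction $\tilde d=(\varphi/\ell^0)d$ has $\tilde d_7=-\bar\Gamma\hat q<0$ and
$$\tilde d[F]=\tilde c\,(Q^+v^0+\xi^0z)-\bar\Gamma Q^\top\hat r,\qquad \tilde c=a+\bar\Gamma\,\frac{\langle A\bar v,\mu E\hat r+\hat qb\rangle}{\langle v^0,A\bar v\rangle}.$$
At $\psi^0=0$ this becomes
$$\tilde c=-\mu\bar\Gamma\big(G+\eta\chi(1+G^2)\big),\qquad Q\tilde d[F]=\mu\bar\Gamma(1+G^2)\,(1,-\eta\chi).$$

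For *odd* $m$, take $\chi=0$ and $\tau,\psi^0$ small. Then $(Q\tilde d[F])_2=a+\bar\Gamma\hat q>0$ and $\tilde c\,\xi^0>0$, so $d_2>0$ and $p[F]=d[F]$. The vector $v^1$ is close to $(1,0)$, and $\xi^1/\xi^0$ is close to $-G/(1+G^2)$. We take $\sigma=-\xi^0/(1+G^2)$.

For *even* $m$, first take $\chi>0$ small and then $\tau,\psi^0$ much smaller. Now $d_2<0$ and $x_2^1=0$, so $p[F]=d[F]+|d_2|e_2$. As $\tau,\psi^0\to0$, we get $v^1=(1,0)+O(\chi)$ and $\xi^0\to0$, while $\xi^1$ tends to a positive number of order $\chi$. We take $\sigma=\xi^1$.

In both cases $d/\omega$ has a limit that does not depend on $K$. For large $K$ and small $\omega$, no further bound is reached, so both branches of Step 3 return the stated $p[F]$ and $p_7=0$. The first trial step size is $1$. We check below that it is accepted. It leads to $x^2[F]=O(\omega)$ with $x^2_3,x^2_4>0$. Pairs $0$ and $1$ are now as required.

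**The intended run.** Let $i(k)=3$ for even $k$ and $i(k)=4$ for odd $k$. For $k\ge2$, consider the run that keeps $x_7=x_8=0$ and moves along $d[F]$ until $x_{i(k)}=0$. As long as $\|x^k[F]\|\le\sqrt\omega$, Lemma 4 applies. The constants in the following estimates may depend on $\sigma$ and $K$, but not on $k$ or $\omega$.

By (a), (11), and $z_3>0>z_4$, entries $3$ and $4$ of $Q^+v^k+\xi^kz$ have the signs in (a) and modulus at least $5c_1$. So $x_{i(k)}$ decreases and $x_{i(k+1)}$ increases. Put
$$V_i^k=\frac{|(Q^+v^k+\xi^kz)_i|}{|z_i|}\quad(i=3,4),\qquad h^k=\frac{x^k_{i(k)}}{|z_{i(k)}|}.$$
Then $1/V_i^k=O(\Lambda_0^{-k})$ and $|V_3^k-V_4^k|=O(1)$. Moreover $h^2$ and $h^3$ are positive and $O(\omega)$, and
$$\ell^k=\frac{h^k}{V^k_{i(k)}}\quad(k\ge2),\qquad \frac{h^{k+1}}{h^k}=\frac{V^k_{i(k+1)}}{V^k_{i(k)}}=\exp\big(O(\Lambda_0^{-k})\big)\quad(k\ge3).$$
Hence $h^k$ stays between two positive multiples of $h^3$, and $\sum_k\ell^k=O(\omega)$. In
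$$x^k[F]=x^2[F]+Q^+\sum_{2\le j<k}\ell^jv^j+z\sum_{2\le j<k}\ell^j\xi^j$$
the first sum is therefore $O(\omega)$. So is the second, because $x_3^k=O(\omega)$ and $z_3\ne0$. Thus $x^k[F]=O(\omega)$. For small $\omega$, induction shows that $\|x^k[F]\|\le\sqrt\omega<R/2$ holds forever.

We have $x_2^3>0$ by the choice of $\delta$, and $x_3^3=0$. By (b), the quantity $x_2-(z_2/z_3)x_3$ increases in every later step. Hence $x_2^k\ge x_2^3$ for $k\ge3$. The intended run is thus feasible, and all nonzero distances between its coordinates and their bounds have a common positive lower bound.

**The method follows the intended run.** Choose $\varepsilon_0$ below that lower bound, below $\omega c_1$, and below all ratios $\rho^j/\|y^j\|^2$. The last requirement can be met because $\rho^0>0$ and the other ratios equal $\Gamma/\omega$, with $v^j$ in a compact set that excludes $0$. Let $\varepsilon<\varepsilon_0$ and $k\ge2$.

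By (1) and (c), $\nabla f_i<0$ for $i\in F$, $\nabla f_7=\omega(-\kappa+O(\omega))<0$, and $\nabla f_8>0$. So $S=\{1,\dots,7\}$, the method does not stop, and all stored pairs are used.

Let $p$ be the projected direction. It has $p_7=p_8=0$ and $p_i\le2R$ for $i\in F$. Rows $5$ and $6$ of $U$ and $z$ repeat rows $3$ and $4$, so $d_{i(k)+2}=d_{i(k)}\le-5c_1D^k\le-c_1$. The lower bound of variable $i(k)+2$ is $-1$, which gives $p_{i(k)+2}\le-c_1$. By (c),
$$\langle p,\nabla f(x^k)\rangle\ge\omega(c_1^2-10RC_1)>0 .$$
The projection is rejected, and the second branch zeroes exactly $d_7$. The largest feasible step size is $\ell^k/D^k<1$, so the first trial step is the intended one.

For every $k\ge1$ this trial step changes $f$ by
$$\omega\ell^k\big(\langle g^k,v^k\rangle+\tfrac12\ell^k\langle v^k,Av^k\rangle\big).$$
Here $\langle g^k,v^k\rangle<-\frac12$ and $\ell^k=O(\omega)$, so the Armijo condition holds strictly.

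Finally, $\nabla f(x^k)_1\le-\omega c_1$ and $x_1^k<R/2$ for $k\ge1$. Raising $x_1$ by a small fixed amount is feasible and lowers $f$ by a fixed amount. This gives $\Delta$ for $k\ge1$. The case $k=0$ follows from $f(x^0)>f(x^1)$ and the size of $\nabla f_8$.

**An open set of starting points.** Fix the problem and perturb $x^0$ slightly, with $x_7^0>0$. If $\varepsilon<x_7^0$, then $x_7$ is free in iteration $0$ and is clipped to zero, along with $x_2$ and $x_8$. The first two steps and the data in (6) are close to their former values. So the hypotheses of Lemma 4 still hold, and the rest of the proof is unchanged. The estimates are uniform on a small closed ball of such points. Its interior is $\mathcal X$. ∎

**Corollary 5.** *Fix $m$, $f$, the box, $x^0$, and $\varepsilon$ as in Theorem 1. For every $T$ there is $\lambda\in(0,1)$ such that, on the strongly convex objective $f(x)+\frac\lambda2\|x\|^2$, the method runs for at least $T$ iterations with optimality gap at least $\Delta/2$.*

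*Proof.* In the run above, every variable is either exactly at a bound, as a result of clipping, zeroing, fixing, or a maximal step, or is more than $\varepsilon$ away from its bounds. All other decisions rest on strict inequalities, except the choice of branch in iteration $1$, where both branches agree. Hence the first $T$ iterates are continuous in $\lambda$ at $0$. So is the optimal value on the compact box. ∎

The Lipschitz constants and initial gaps of these problems are uniformly bounded, which proves the third contribution.

The example also shows what the convergence proof of the LBG paper needs. Suppose that every used pair satisfies $\rho^j\ge\varepsilon'\|s^j\|^2$ for a fixed $\varepsilon'>0$. Then the scaling factor lies in $\{1\}\cup[\varepsilon,1/\varepsilon']$. With both curvature ratios bounded below, the L-BFGS matrices and their inverses are uniformly bounded (Mannel 2024, Lemma 4.1), which is the missing hypothesis. The condition can be enforced by a test in the style of Li and Fukushima (2001), at the cost of one more norm per pair. It holds automatically when $\|y^j\|/\|s^j\|$ is bounded below, as for strongly convex functions. So the rank deficiency of our example is essential to its mechanism.

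## Conclusion

We showed that, for every memory size $m\ge3$, small tolerance, and standard backtracking, the GPU-efficient L-BFGS-B method can jam on a small least squares problem from an open set of starting points. Its convergence theorem therefore needs a stronger assumption or a further safeguard, even for convex quadratics. The result concerns the published algorithm in exact arithmetic. We have not computed how small the parameters must be, and we make no claim about the GENO software in floating point. The cases $m=1$ and $m=2$ remain open.

## References

Asl, A.; and Overton, M. L. 2021. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. *IMA J. Numer. Anal.* 41.

Bertsekas, D. P. 1982. Projected Newton methods for optimization problems with simple constraints. *SIAM J. Control Optim.* 20.

Byrd, R. H.; Lu, P.; Nocedal, J.; and Zhu, C. 1995. A limited memory algorithm for bound constrained optimization. *SIAM J. Sci. Comput.* 16.

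Dai, Y.-H. 2002. Convergence properties of the BFGS algorithm. *SIAM J. Optim.* 13.

Dai, Y.-H. 2013. A perfect example for the BFGS method. *Math. Program.* 138.

Diao, R. 2026. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686.

Kato, T. 1976. *Perturbation Theory for Linear Operators*. Springer, 2nd edition.

Laue, S.; Blacher, M.; and Giesen, J. 2022. Optimization for classical machine learning problems on the GPU. *AAAI*. arXiv:2203.16340.

Li, D.-H.; and Fukushima, M. 2001. On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 11.

Liu, B.; Wang, Z.; Wen, Z.; Zhang, L.; and Yuan, Y. 2026. On the nonconvergence of the DFP method. arXiv:2608.21708.

Liu, D. C.; and Nocedal, J. 1989. On the limited memory BFGS method for large scale optimization. *Math. Program.* 45.

Mannel, F. 2024. A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization. arXiv:2401.03805.

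Mascarenhas, W. F. 2004. The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.* 99.

Mokhtari, A.; and Ribeiro, A. 2015. Global convergence of online limited memory BFGS. *J. Mach. Learn. Res.* 16.

Morales, J. L.; and Nocedal, J. 2011. Remark on "Algorithm 778: L-BFGS-B". *ACM Trans. Math. Softw.* 38.

Nocedal, J. 1980. Updating quasi-Newton matrices with limited storage. *Math. Comp.* 35.

Powell, M. J. D. 1984. Nonconvex minimization calculations and the conjugate gradient method. *Lecture Notes in Math.* 1066.

Wolfe, P. 1972. On the convergence of gradient methods under constraint. *IBM J. Res. Dev.* 16.

Xie, Y. 2026. BFGS on convex nonsmooth functions: Convergence and failure. arXiv:2611.39599.

Zoutendijk, G. 1960. *Methods of Feasible Directions*. Elsevier.

## Appendix: Proof of Lemma 3

Put $N=\lfloor m/2\rfloor$, $N'=\lceil m/2\rceil$, $X_i=\xi^{2i-1}$, and $Y_i=\xi^{2i}$. We first show that for $\mu=0$ the matrix $M$ has a double eigenvalue $1$ and is otherwise stable. We then compute how this eigenvalue splits for $\mu>0$. The symbol $\approx$ means equality up to a factor $1+O(\eta)$ in each entry.

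### The Recurrence for $\mu=0$

We apply (3) on the periodic orbit, where $\theta\approx1$ and $\psi\approx5$. Once $r=O(\eta)$, all further increments in a sweep are $O(\eta)$ for soft vectors and $O(\eta^2)$ for stiff vectors. We omit terms of these sizes.

*Odd iterations.* Here $D\approx1$ and $\Gamma\approx\beta\approx\eta$. The forward sweep produces
$$r\approx(-1,5),\quad 6(-\eta,1),\quad 36\eta(-1,5),\ \dots\tag{12}$$
with increments $a_1\approx5\eta$, $a_2\approx1$, $a_3\approx-6\eta$. The backward sweep reaches the oldest stiff vector with $r=(O(\eta),-1+O(\eta))$. This vector gets an increment $\approx\eta$, and afterward $r=O(\eta)$. Thus
$$X_i=X_{i-1}+\eta(5Y_{i-1}-6Y_{i-2}+Y_{i-N'}).\tag{13}$$

*Even iterations.* Here $D\approx\Gamma\approx\beta\approx\frac14$. The forward sweep produces
$$r\approx(-\eta,1),\quad 6\eta(-1,5),\quad 36\eta(-\eta,1),\ \dots\tag{14}$$
with increments $a_1\approx1$, $a_2\approx-\eta$. In both (12) and (14), two further relaxations multiply $r$ by a factor $\approx36\eta$. The backward sweep starts from $r\approx-\frac14(1,1/\eta)$.

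- For even $m$, the oldest vector is stiff and leaves $r\approx(1,-5)$. The next two increments are $\approx-1$ and $\approx6\eta$.
- For odd $m$, the oldest vector is soft. Its increment is $\approx\frac12$, and it leaves $r\approx\frac14(1,-1/\eta)$. The oldest stiff vector leaves $r\approx\frac32(1,-5)$. The next increments are $\approx-\frac32$ and, if $N\ge2$, $\approx9\eta$.

The two periodic directions are linearly independent. So (8) with $\mu=0$ gives an exact *sum rule*: the coefficients of the terms with the parity of $k$ sum to $1$, and the others sum to $0$. This determines the coefficient of the oldest stiff vector. For even $m$ we obtain
$$Y_i=Y_{i-N}+4(X_i-X_{i-N+1})+4\eta(-Y_{i-1}+6Y_{i-N+1}-5Y_{i-N}),\tag{15}$$
and for odd $m$
$$Y_i=Y_{i-N}+4X_i-6X_{i-N+1}+2X_{i-N}+4\eta(-Y_{i-1}+9Y_{i-N+1}-8Y_{i-N}).\tag{16}$$
For $m=3$ the last bracket is absent. In (13), (15), and (16), the coefficients of the $X$'s have errors $O(\eta)$ and those of the $Y$'s have errors $O(\eta^2)$.

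### The Spectrum for $\mu=0$

Substitute $X=\eta\tilde X$. The matrix $M$ is then analytic in $\eta$. At $\eta=0$ it is block triangular, since the recurrence becomes
$$\tilde X_i=\tilde X_{i-1}+5Y_{i-1}-6Y_{i-2}+Y_{i-N'},\qquad Y_i=Y_{i-N}.$$
Its nonzero eigenvalues are $1$, with multiplicity two, and the other $N$-th roots of unity, which are simple. For $\eta>0$, the sum rule shows that all constant sequences $(X,Y)$ are solutions. So $1$ remains a double eigenvalue and is semisimple.

Let $\zeta\ne1$ be an $N$-th root of unity, and let $\zeta_\eta$ be the nearby eigenvalue. At $\eta=0$ the corresponding solution is $Y_i=\zeta^i$, with $\tilde X_i=(1+6/\zeta)\zeta^i$ for even $m$ and $\tilde X_i=(6/\zeta)\zeta^i$ for odd $m$. Equations (15) and (16) give
$$1-\zeta_\eta^{-N}=O(\eta^2)+4\eta\cdot\begin{cases}5\zeta+5/\zeta-10,&m\text{ even},\\ 9\zeta+8/\zeta-17,&m\text{ odd}.\end{cases}$$
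The real part is negative, so $|\zeta_\eta|<1$. Hence, for small $\eta>0$, all eigenvalues other than $1$ lie in the open unit disk.

### Splitting the Double Eigenvalue

Fix such an $\eta$. Parametrize the constant solutions by $w\in\mathbb R^2$ through
$$X=w_1+\eta\theta w_2,\qquad Y=\psi w_1+w_2 .$$
We use the reduction process for a semisimple eigenvalue of an analytic matrix family (Kato 1976, Chapter II, §2.3). The eigenspace continues to an analytic invariant subspace of $M(\mu)$, on which $M(\mu)$ acts as $I+\mu W+O(\mu^2)$. If $W$ has real eigenvalues $\nu_+>\nu_-$, then $M(\mu)$ has simple real eigenvalues $1+\mu\nu_\pm+O(\mu^2)$. Their spectral projections have limits as $\mu\to0$, and on the eigenspace these limits are the spectral projections of $W$.

Write the recurrence as $(X_i,Y_i)=\sum_{j\ge0}T_j(\mu)(X_{i-j},Y_{i-j})$. The sum rule says $\sum_jT_j(0)=I$. By (8), the derivative of $\sum_jT_j(\mu)$ at $0$ maps $(X,Y)$ to $(\langle\pi^{\rm odd},Ew\rangle,\langle\pi^{\rm even},Ew\rangle)$, where the labels refer to the parity of the iteration. Insert a solution from the invariant subspace and compare the terms of order $\mu$. This shows that $Ww=\nu w$ is equivalent to
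$$\nu B\binom XY=\binom{\langle\pi^{\rm odd},Ew\rangle}{\langle\pi^{\rm even},Ew\rangle},\qquad B=\sum_jjT_j(0).\tag{17}$$
By (13), (15), and (16),
$$B=\begin{pmatrix}1+O(\eta)&\eta(N'-7)+O(\eta^2)\\ B_{21}+O(\eta)&N+O(\eta)\end{pmatrix},$$
where $B_{21}=4-4N$ for even $m$ and $B_{21}=6-4N$ for odd $m$. In particular, $B$ is invertible. Put $Z=(Ew)_2=Gw_1+w_2$. At $\eta=0$ we have $(Ew)_1=X+GZ$ and $Y=Z-(G-5)X$.

*Even $m$.* Put $P=6\eta(36\eta)^{N-1}$ and $\nu=P\bar\nu$. By (12) and (14),
$$\pi^{\rm odd}/P=(0,1)+O(\eta),\qquad \pi^{\rm even}/P=(-1,5)+O(\eta).$$
As $\eta\to0$, equation (17) becomes
$$\bar\nu X=Z,\qquad \bar\nu\big(NY-4(N-1)X\big)=-X-(G-5)Z .$$
Its eigenvectors are $(X,Z)=(1,\bar\nu)$, where
$$N\bar\nu^2-(N-1)(G-1)\bar\nu+1=0 .$$
Since $N\ge2$ and $G=8N$, the roots are real, distinct, and positive. Their sum is $(1-1/N)(G-1)<G-5$. So the eigenvector for the larger root has $X>0>Y$. The vector $w^*=(1,0)$ has $(X,Z)=(1,G)$, and its coefficient along this eigenvector is $(G-\bar\nu_-)/(\bar\nu_+-\bar\nu_-)>0$. These strict inequalities persist for small $\eta$.

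*Odd $m$.* Put $P=(36\eta)^N$ and $\nu=P\bar\nu$. Now
$$\pi^{\rm odd}/P=\eta(-1,5)+O(\eta^2),\qquad \pi^{\rm even}/P=(0,1)+O(\eta).$$
As $\eta\to0$, equation (17) becomes $\bar\nu X=0$ and $\bar\nu(B_{21}X+NY)=Z$. The eigenvalue $\bar\nu_-=0$ has $Z=0$. The eigenvalue $\bar\nu_+=1/N$ has the eigenvector $X=0$, $Y=Z=-1$. Since $w^*=(G,-1-G^2)$ has $Z=-1$, its coefficient along this eigenvector is $1$.

For small $\eta>0$, normalize the eigenvector for $\nu_+$ by $Y=-1$. Then $X=O(\eta)$ and $Ew=-(G,1)+O(\eta)$. The first row of (17), with $N'=N+1$, reads
$$\tfrac1N\big(X-\eta(N-6)\big)=\eta(G-5)+O(\eta^2).$$
Hence $X=\eta(NG-4N-6)+O(\eta^2)$, which is positive because $G\ge12$.

In both cases $\nu_+>\max\{\nu_-,0\}$, the eigenvector for $\nu_+$ has $X>0>Y$, and $w^*$ has a positive coefficient along it. For small $\mu>0$, the eigenvalue $\Lambda=1+\mu\nu_++O(\mu^2)$ and its eigenvector $\Xi^*$ therefore have the claimed properties.

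### The Initial Iterations

Let $\Xi_i=(\xi^{2i},\dots,\xi^{2i-m+1})$ in the model, for $2i\ge m$. By Lemma 2, $\Xi_{i+1}=M_i\Xi_i$ with $\|M_i-M\|=O(\vartheta^i)$ for some $\vartheta<1$, uniformly in small $\mu$. Let $\Pi_\mu$ be the spectral projection of $M$ for $\Lambda$.

The projections for the two eigenvalues near $1$ stay bounded as $\mu\to0$, and the rest of the spectrum stays in a disk of radius less than $1$. So the powers of $M/\Lambda$ are bounded uniformly in $\mu$. By variation of constants and the discrete Gronwall inequality, the vectors $\Lambda^{-i}\Xi_i$ are uniformly bounded as well. By dominated convergence they have a limit, and for every $i_0$
$$\lim_{i\to\infty}\Lambda^{-i}\Xi_i=\Lambda^{-i_0}\Pi_\mu\Xi_{i_0}+\sum_{j\ge i_0}\Lambda^{-j-1}\Pi_\mu(M_j-M)\Xi_j .$$
This is a multiple of $\Xi^*$, and the sum is $O(\vartheta^{i_0})$ uniformly in $\mu$.

For $\mu=0$ we have $\xi^k=\langle w^*,v^k\rangle$ for all $k$. Indeed, this holds for $k=0,1$ by (9), and it is preserved by (8). So for $\mu=0$, the vector $\Xi_{i_0}$ is within $O(\vartheta^{i_0})$ of the constant solution that belongs to $w^*$. That solution has a positive coefficient along the eigenvector for $\nu_+$. Choosing first $i_0$ large and then $\mu$ small shows that the limit is a positive multiple of $\Xi^*$. ∎
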